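# Sharp Limits of Pointwise Error Bounds for Misspecified Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers, Umlauft and Hirche bound the prediction error of a misspecified Gaussian process model by replacing each unknown covariance with its largest or smallest possible value. We determine how far bounds based on this pointwise information can be improved. Consider Matérn covariance functions with smoothness $\nu\ne1$ and uncertain length scale, and $m$ noisy measurements in $d$ dimensions. The known closed form can exceed the true worst-case error by a factor of order $m$. Exploiting positive definiteness lowers this factor to $m^{1-2\min(\nu,1)/(2\nu+d)}$, and stationarity gives no further gain. Isotropy leads to smaller exponents, which come from Fourier restriction to the sphere. All orders are proved with matching upper and lower bounds, with and without noise.

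## I. Introduction

Gaussian process (GP) models are attractive in control because every prediction comes with a variance [1]. This variance can be far too small when the covariance function is wrong. Beckers, Umlauft and Hirche [2] therefore bound the mean square prediction error (MSPE) of an arbitrary GP model over a set of possible true covariance functions. Their argument uses one property of the true covariance function: it lies pointwise between two known envelopes. This makes the bound easy to evaluate. It leaves open whether the resulting conservatism is due to the formula or to the information it uses.

Pointwise neighborhoods also appear in the work of Diamond and Armstrong [3], whose estimates involve the condition number of the kriging matrix, and in the robust bound of Fiedler, Scherer and Trimpe [4]. It is well known that pointwise similar covariance functions can behave differently in prediction [5]. Convergence rates under misspecified smoothness are given in [6], and minimax errors on infinite grids in [7]. If the parametric form is trusted, spectral densities can be compared instead, which costs only a constant in fixed dimension [8], [9]. To our knowledge, the loss inherent in pointwise information has not been determined.

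We determine the order of this loss over all training inputs (Theorem 1 and Table I). The upper bounds need no separation of the inputs and no condition number. The lower bounds hold for every method that uses the same information, whatever its computational cost. Up to a logarithm, they are attained by squared exponential models on regular grids. The isotropic case builds on the Stein–Tomas theorem and Knapp's example [10].

**Notation:** We write $A\lesssim A'$ if $A\le CA'$, where $C$ depends only on the fixed parameters $d,D,\nu,\sigma,\underline\ell,\bar\ell$ introduced below. The symbol $\asymp$ means that both directions hold. The Euclidean norm is $|\cdot|$, the first unit vector is $\mathbf e$, and $\mathbb B(y,r)$ is a closed ball. The Fourier transform is $\mathcal Fg(\xi)=\int e^{-i\xi\cdot y}g(y)\,dy$.

## II. Preliminaries and Problem Setting

### A. Gaussian Process Models

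A centered GP $f$ with covariance function $k$ is measured at deterministic inputs $x_1,\dots,x_m\in[0,1]^d$, with independent noise of variance $\sigma^2\ge0$. Inputs may repeat. The value at $x_0\in[0,1]^d$ is predicted by the posterior mean of a *working model*, whose covariance function $\hat k$ is arbitrary as in [2]. Its weights are
$$h=(\hat K+\sigma^2I)^{-1}\big(\hat k(x_p,x_0)\big)_{p=1}^m,$$
where $\hat K$ is the Gram matrix and the inverse is assumed to exist. With $c_0=1$ and $c_p=-h_p$, the MSPE is
$$M(k)=Q(k)+\sigma^2|h|^2,\qquad Q(k)=\sum_{p,q=0}^m c_pc_q\,k(x_p,x_q).$$
If $k$ is stationary, $Q(k)$ is the integral of $|F|^2$ against the spectral measure of $k$, where
$$F(\omega)=\sum_{p=0}^m c_pe^{-i\omega\cdot x_p}.$$

### B. Problem Setting

**Assumption 1.** The candidates are the Matérn functions $k_\ell(x,x')=\kappa(|x-x'|/\ell)$ with $\kappa(0)=1$, smoothness $\nu\in(0,\infty)\setminus\{1\}$ and $\ell\in[\underline\ell,\bar\ell]$, where $0<\underline\ell<\bar\ell$.

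Put $\alpha=\min(\nu,1)$, $\underline k=k_{\underline\ell}$ and $\bar k=k_{\bar\ell}$. The quantity to be bounded is $W=\max_\ell M(k_\ell)$. The form of the Matérn spectral density [5] gives, for every candidate,
$$W\asymp M(k_\ell)\asymp\int|F(\omega)|^2(1+|\omega|)^{-2\nu-d}\,d\omega+\sigma^2|h|^2.\tag{1}$$

We also use that $\kappa>0$, $\kappa'<0$ and $1-\kappa(r)\sim Cr^{2\alpha}$ as $r\to0$, and that $\underline k/\bar k\to0$ at infinity. Hence there is $\eta_0\in(0,1]$ such that, at every distance $r$,
$$1-\underline k\lesssim r^{2\alpha},\qquad 1-\underline k/\bar k\ge\eta_0\min(1,r^{2\alpha}).\tag{2}$$

The closed form of [2, Theorem 2], with the noise term added, is
$$B=\sum_{c_pc_q>0}c_pc_q\,\bar k(x_p,x_q)+\sum_{c_pc_q<0}c_pc_q\,\underline k(x_p,x_q)+\sigma^2|h|^2.$$
It uses only the envelope $\underline k\le k\le\bar k$. Given further structural knowledge, the best possible bound is the supremum of $M$ over everything consistent with that knowledge. We consider three such suprema.

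- $U_{\rm psd}$ is taken over positive semidefinite matrices with $\underline k(x_p,x_q)\le K_{pq}\le\bar k(x_p,x_q)$. It is a semidefinite program.
- $U_{\rm st}$ is taken over stationary covariance functions on $\mathbb R^d$ inside the envelope.
- $U_D$ is taken over isotropic functions inside the envelope that are positive definite on $\mathbb R^D$, where $D\ge\max(d,2)$.

Thus $W\le U_D\le U_{\rm st}\le U_{\rm psd}\le B$. The *gap* of a bound $U$ is the supremum of $U/W$ over all working models, test inputs and training sets of size at most $m$ with $W>0$. Table I states the result in terms of
$$b=\frac{d+1}2,\qquad \theta=\max\Big(0,\frac{d+2-D}2\Big)\in\{0,\tfrac12,1\}.$$

**Table I. Order of the gap.** For $\sigma=0$ and $\nu>1$, all gaps are infinite.

| Bound | $\sigma>0$ | $\sigma=0$, $\nu<1$ |
|---|---|---|
| $B$ | $m$ | $\infty$ |
| $U_{\rm psd}$, $U_{\rm st}$ | $m^{1-2\alpha/(2\nu+d)}$ | $m$ |
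| $U_D$ | $m^{(2\nu-2\alpha+\theta)/(2\nu+b)}+m^{1-\alpha/\nu}$ | $m^{\theta/b}$ |

**Remark 1.** The MSPE increases with the signal variance, so this parameter can be fixed at its largest value. Leaving it uncertain widens the envelope without changing $W$. All lower bounds therefore remain valid in that case.

### C. Application scenarios

**Error certificates for control:** A robust controller sizes its safety margins from an error bound. The lower bounds in Table I give the conservatism that no refinement of the pointwise method can remove.

**Nonparametric uncertainty:** If only a band around a fitted covariance function is trusted, then $U$ is the actual worst-case error. By (1), the posterior variance of a working model $k_\ell$ is of order $W$. The upper bounds then give inflation factors that make this variance valid.

## III. The gap of pointwise bounds

### A. Upper bounds

Since $\sigma^2|h|^2\le W$, it suffices to bound $Q$. The triangle inequality gives $1\le Q(\bar k)^{1/2}+\|h\|_1$, and $\|h\|_1^2\le m|h|^2$. Therefore
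$$\|c\|_1^2\lesssim mW\qquad\text{if }\sigma>0.\tag{3}$$

Fix a smooth even $\phi\ge0$ with integral one and support in $\mathbb B(0,1)$. Then $\mathcal F\phi\ge\cos1$ on $\mathbb B(0,1)$. For $j\ge0$ let
$$g_j(y)=\sum_{p=0}^m c_p\,\phi(y-2^jx_p),\qquad E_j=2^{-2\nu j}\|g_j\|_2^2.$$

**Lemma 1.** $\sum_{j\ge0}E_j\lesssim W$.

*Proof.* We have $\mathcal Fg_j(\xi)=\mathcal F\phi(\xi)F(2^j\xi)$. By Plancherel's theorem,
$$E_j=(2\pi)^{-d}\int 2^{-j(2\nu+d)}|\mathcal F\phi(2^{-j}\omega)|^2|F(\omega)|^2\,d\omega.$$
As $\mathcal F\phi$ decays rapidly, the factors in front of $|F|^2$ sum to $O((1+|\omega|)^{-2\nu-d})$. Now apply (1). ∎

The next lemma controls inputs that cluster on many scales. Let $Z=\{x_0,\dots,x_m\}$. Let $\delta_j(y)$ be the diameter of $Z\cap\mathbb B(y,3\cdot2^{-j})$, or zero if this set is empty.

**Lemma 2.** $\sum_{j\ge0}2^{j(2\nu+d)}\int\delta_j(y)^{2\nu}dy\lesssim m$.

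*Proof.* Use the farthest-point ordering [11] of $Z$: each $z_i$ has the largest possible distance $r_i$ from its predecessors, and $r_1=\infty$. The $r_i$ are nonincreasing.

Suppose $\delta=\delta_j(y)>0$. Every point of $Z$ is within $\delta/4$ of some $z_i$ with $r_i>\delta/4$. Applied to a pair realizing the diameter, this gives two distinct such points at distance at most $3\delta/2$. The later one satisfies
$$\delta/4<r_i\le3\delta/2\le9\cdot2^{-j},\qquad |z_i-y|\le5\cdot2^{-j}.$$
Hence $\int\delta_j^{2\nu}\lesssim2^{-jd}\sum_{i:\,2^jr_i\le9}r_i^{2\nu}$. The sum in the lemma is thus at most a constant times
$$\sum_{i\ge2}\ \sum_{j:\,2^jr_i\le9}(2^jr_i)^{2\nu}\lesssim m.\qquad∎$$

**Lemma 3.** If $\sigma>0$, then $U_{\rm psd}\lesssim m^{1-2\alpha/(2\nu+d)}W$. If $\nu<1$ and $\sigma\ge0$, then $U_{\rm psd}\lesssim mW$.

*Proof.* Write a feasible matrix as $K_{pq}=v_p\cdot v_q$. Then $|v_p|=1$, and $|v_p-v_q|\lesssim|x_p-x_q|^\alpha$ by (2). Set $\Psi(y)=v_p$, where $p$ is the smallest index of a point of $Z$ nearest to $y$. Define
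$$\phi_j=2^{jd}\phi(2^j\,\cdot),\qquad\Psi_j=\Psi*\phi_j*\phi_j,\qquad\Xi_j=\Psi*(\phi_{j+1}-\phi_j).$$
Let $u_j=\sum_pc_p\phi_j(\cdot-x_p)$, so that $\|u_j\|_2^2=2^{j(2\nu+d)}E_j$. Since $\Psi_{j+1}-\Psi_j=\Xi_j*(\phi_j+\phi_{j+1})$, we have for every $J\ge0$
$$\sum_pc_pv_p=\sum_pc_p\big(v_p-\Psi_J(x_p)\big)+\int(\Psi*\phi_0)u_0+\sum_{j<J}\int\Xi_j\,(u_j+u_{j+1}).$$
The first term is $O(2^{-\alpha J}\|c\|_1)$. The second has norm at most $\|u_0\|_1\lesssim E_0^{1/2}$.

For the third, let $y$ lie in the support of $u_j+u_{j+1}$, so that $y$ is within $2^{-j}$ of $Z$. Every point of $\mathbb B(y,2^{-j})$ then has its nearest point of $Z$ in $\mathbb B(y,3\cdot2^{-j})$. As $\phi_{j+1}-\phi_j$ has integral zero, $|\Xi_j(y)|\lesssim\delta_j(y)^\alpha$. The Cauchy–Schwarz inequality and Lemma 1 give
$$c^\top Kc\lesssim2^{-2\alpha J}\|c\|_1^2+\Big(1+\sum_{j<J}2^{j(2\nu+d)}\int\delta_j^{2\alpha}\Big)W.$$

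If $\nu<1$, let $J\to\infty$ and use Lemma 2. In general, $\delta_j\le6\cdot2^{-j}$ and $\delta_j$ vanishes outside a fixed cube, so the bracket is $O(2^{J(2\nu+d-2\alpha)})$. For $\sigma>0$, use (3) and choose $2^{J(2\nu+d)}\asymp m$. ∎

For the isotropic case, let $\tau$ be the law of the first $d$ coordinates of a uniform point on the sphere $S^{D-1}$. Its characteristic function is radial and is denoted by $\Omega_D(|x|)$. The Stein–Tomas theorem [10] states that
$$\|\mathcal Fg\|_{L^2(S^{d-1})}\lesssim\|g\|_{L^p(\mathbb R^d)},\qquad p=\frac{2(d+1)}{d+3}.$$
For $d=1$ it is trivial.

**Lemma 4.** Let $V,R\ge1$. Suppose $g\in L^2(\mathbb R^d)$ vanishes outside a set of measure at most $V$ that lies in a ball of radius $R$. Then, for $t\in[\frac12,1]$,
$$\int|\mathcal Fg(t\omega)|^2\,\tau(d\omega)\lesssim\Lambda^\theta\|g\|_2^2,\qquad\Lambda=\min(V^{1/b},R).$$

*Proof.* By dilation we may take $t=1$. We first show that the integral of $|\mathcal Fg|^2$ over a centered sphere with radius in $[\frac12,1]$ is $O(\Lambda\|g\|_2^2)$.

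Hölder's inequality gives $\|g\|_p^2\le V^{1/b}\|g\|_2^2$, so the factor $V^{1/b}$ follows from Stein–Tomas. The factor $R$ is the trace inequality of [12]. To obtain it, cover the sphere by $2d$ graphs of bounded slope. On each, apply Cauchy–Schwarz in the graph direction and Plancherel's theorem in the other variables. This settles $D=d$.

For $D>d$, the density of $\tau$ is proportional to $(1-|\omega|^2)^{(D-d-2)/2}$ on the unit ball. It is bounded if $D\ge d+2$, and Plancherel's theorem suffices.

If $D=d+1$, the region $|\omega|\le1-1/(2\Lambda)$ contributes $O(\Lambda^{1/2}\|g\|_2^2)$ by Plancherel's theorem. By the sphere estimate, the remaining shell contributes at most a constant times
$$\Lambda\|g\|_2^2\int_0^{1/(2\Lambda)}u^{-1/2}du\lesssim\Lambda^{1/2}\|g\|_2^2.\qquad∎$$

**Lemma 5.** The gap of $U_D$ is at most of the order given in Table I.

*Proof.* An admissible $k$ is continuous at distance zero by (2), and hence continuous. By Schoenberg's theorem [13], its value at distance $r$ is $\int\Omega_D(tr)\mu(dt)$ for a probability measure $\mu$ on $[0,\infty)$. Thus
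$$Q(k)=\int A(t)\,\mu(dt),\qquad A(t)=\int|F(t\omega)|^2\,\tau(d\omega).$$
For $t\le1$ we have $A(t)\lesssim\|g_0\|_1^2\lesssim W$. For $j\ge1$, let $\mu_j$ be the mass of $(2^{j-1},2^j]$, and let $A_j$ be the supremum of $A$ on this interval.

Since $D\ge2$, we have $1-\Omega_D(u)\gtrsim\min(1,u^2)$. Then (2) yields $\int\min(1,t^2r^2)\mu(dt)\lesssim r^{2\alpha}$. Taking $r=2^{-j}$ or $r\to0$, respectively,
$$\mu_j\lesssim2^{-2\nu j}\quad\text{if }\nu<1,\qquad\sum_j4^j\mu_j\lesssim1\quad\text{if }\nu>1.\tag{4}$$

Put $R=2^j$ and $a=\theta/b$, and note that $a<1$. The support of $g_j$ has measure $O(m)$ and diameter $O(R)$. Moreover $|F(R\xi)|\lesssim|\mathcal Fg_j(\xi)|$ for $|\xi|\le1$. Lemma 4 gives
$$A_j\lesssim\min(m^a,R^\theta)\,R^{2\nu}E_j.\tag{5}$$

For $\sigma>0$ we claim in addition that
$$A_j\lesssim\min\big(m^aR^{2\nu(1-a)},\,m\big)\,W.\tag{6}$$
The bound $mW$ follows from (3), so assume $T:=R^{2\nu}\le m$. Let $n(y)$ count the indices $p\ge1$ with $|y-Rx_p|\le1$. Then $\int n\lesssim m$. Split the support of $g_j$ into
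$$\mathcal H=\{n>T\}\cup\mathbb B(Rx_0,1),\qquad\mathcal H_l=\{l\le n<2l\}\setminus\mathcal H,$$
where $l\le T$ runs through $1,2,4,\dots$.

The set $\mathcal H$ has measure $O(m/T)$, and $\|g_j1_{\mathcal H}\|_2^2\lesssim TW$ by Lemma 1. The set $\mathcal H_l$ has measure $O(m/l)$. On it, $|g_j(y)|^2\le2l\sum_{p\ge1}h_p^2\phi(y-Rx_p)^2$, so $\|g_j1_{\mathcal H_l}\|_2^2\lesssim l|h|^2\lesssim lW$. Apply Lemma 4 to each piece and use the triangle inequality in $L^2(\tau)$:
$$A_j^{1/2}\lesssim(m^aW)^{1/2}\Big(T^{(1-a)/2}+\sum_ll^{(1-a)/2}\Big)\lesssim(m^aT^{1-a}W)^{1/2}.$$
This proves (6). It remains to sum over the scales. Put $R_1=m^{1/(2\nu+b)}$ and $R_2=m^{1/(2\nu)}$.

*Case $\nu<1$.* By (4), (5) and Lemma 1, $Q(k)\lesssim m^aW$. This settles $\sigma=0$, and also $\theta=0$. If $\sigma,\theta>0$, then (4)–(6) give
$$\mu_jA_j\lesssim\min(R^\theta,m^aR^{-2\nu a})\,W.$$
The two geometric sequences cross at $R=R_1$, so the sum over $j$ is $O(R_1^\theta W)$.

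*Case $\nu>1$, $\sigma>0$.* By (4), $Q(k)\lesssim W+\sup_jR^{-2}A_j$. By (5) and (6), $R^{-2}A_j/W$ is at most a constant times
$$R^{2\nu-2+\theta}\ \ (R\le R_1),\qquad m^aR^{2\nu(1-a)-2}\ \ (R_1\le R\le R_2),\qquad mR^{-2}\ \ (R\ge R_2).$$
This continuous function increases on the first range, is monotone on the second and decreases on the third. Its maximum is therefore $R_1^{2\nu-2+\theta}$ or $m^{1-1/\nu}$. ∎

### B. Lower bounds

The envelope leaves room for a small component of high frequency.

**Lemma 6.** Let $R\ge1$. Let $\psi$ be a stationary covariance function with $\psi(0)=1$ and $1-\psi(x)\le R^2|x|^2$. Put $\eta=\eta_0R^{-2\alpha}/2$. Then
$$k=\bar k\,(1-\eta+\eta\psi)$$
is a stationary covariance function inside the envelope, and $M(k)\ge\eta\,Q(\bar k\psi)$. If $\psi$ is isotropic and positive definite on $\mathbb R^D$, so is $k$.

*Proof.* Sums and products preserve positive definiteness, and $\bar k$ is positive definite in every dimension. We have $0\le1-\psi(x)\le2\min(1,(R|x|)^{2\alpha})$. By (2), $0\le\eta(1-\psi)\le1-\underline k/\bar k$. ∎

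The first construction exploits that the envelope does not record smoothness beyond one derivative. A similar saturation appears in [7].

**Lemma 7.** Let $J=\lfloor\nu\rfloor+1$, $0<\epsilon\le1/J$ and $x_0=0$. Measure $r$ times at each of $\epsilon\mathbf e,\dots,J\epsilon\mathbf e$, with $r=1$ if $\sigma=0$. For the working model $\underline k$,
$$U_D/W\gtrsim\frac{\epsilon^{2\alpha}}{\epsilon^{2\nu}+\sigma^2/r}.$$

*Proof.* Consider the difference weights defined by $F(\omega)=(1-e^{-i\epsilon\omega_1})^J$, shared equally among repeated measurements. Since $|F|\le\min(2,\epsilon|\omega|)^J$, the right side of (1) is $O(\epsilon^{2\nu}+\sigma^2/r)$. The working weights minimize $M(\underline k)$, so by (1) their $W$ obeys the same bound.

Take $\psi(x)=e^{-|x|^2/\epsilon^2}$. Its Gram matrix at the $J+1$ sites is positive definite and independent of $\epsilon$. By the Schur product theorem, entrywise multiplication by a correlation matrix does not decrease its smallest eigenvalue. As $c_0=1$, we get $Q(\bar k\psi)\gtrsim1$ for any weights. Apply Lemma 6 with $R=1/\epsilon$. ∎

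The second construction needs weights that alternate in sign and spread over many sites.

**Lemma 8.** For every large $N$ there is $w=(w_0,\dots,w_N)$ with $w_0=1$ and $(-1)^nw_n\ge0$ such that $s=\|w\|_1$ and $P(\xi)=\sum_nw_ne^{-in\xi}$ satisfy
$$|w|^2\lesssim\frac{\lambda s^2}N,\qquad1+\int_{-1}^1|P|^2\lesssim N^{-2\nu-2d}s^2\tag{7}$$
with $\lambda=1$. With $\lambda=\log N$, one can also require that $-w_1,\dots,-w_N$ are the weights of a noise-free squared exponential model that predicts at $0$ from $1,\dots,N$.

*Proof.* Fix an integer $J\ge\nu+d$, put $L=\lfloor N/J\rfloor$, and define
$$\sum_nw_nz^n=\Big(\sum_{n<L}(-z)^n\Big)^J.$$
Then $s=L^J$, $\max_n|w_n|\le L^{J-1}$, and $|P|\le\cos(1/2)^{-J}$ on $[-1,1]$. This gives (7) with $\lambda=1$.

For the second claim, put $L=\lfloor N/(8\log N)\rfloor$ and $q=e^{-1/L}$. Take the coefficients of the Rogers–Szegő polynomial [14],
$$w_n=(-1)^nq^{n/2}\prod_{i=1}^n\frac{1-q^{N-i+1}}{1-q^i}.\tag{8}$$
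The $q$-binomial theorem gives
$$\sum_nw_nq^{(n-l)^2/2}=q^{l^2/2}\prod_{i=1}^N(1-q^{i-l})=0,\qquad l=1,\dots,N.$$
These are the normal equations for the covariance function $e^{-(x-x')^2/(2L)}$. Its posterior variance is at most one, so $\sqrt{L/2\pi}\int|P(\xi)|^2e^{-L\xi^2/2}d\xi\le1$. Hence $\int_{-1}^1|P|^2\lesssim e^{L/2}$.

Since $q^{N/4}\le N^{-2}$ and $1-q^i\le i/L$, we have $s\ge|w_L|\gtrsim L^L/L!\gtrsim e^L/\sqrt L$. The second part of (7) follows.

Finally,
$$\Big|\frac{w_{n+1}}{w_n}\Big|=q^{1/2}\,\frac{1-q^{N-n}}{1-q^{n+1}}.$$
For large $N$, this ratio is below one if $n\ge N/4$. It is at least $q^{1/2}$ if $n\le(N-1)/2$. So $|w_n|$ is maximal at an index at most $N/4+1$, and the next $L$ terms are at least $e^{-1/2}$ times the maximum. Thus $|w|^2\le s\max_n|w_n|\lesssim s^2/L$. ∎

Take $w$ from Lemma 8, $x_0=0$ and an integer $1\le H\le N$. Use the $S=NH^{d-1}$ sites
$$(n,n')/N,\qquad n\in\{1,\dots,N\},\quad n'\in\{1,\dots,H\}^{d-1}.$$
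Measure each site $r$ times, where $r=\lceil N^{2\nu}\rceil$ if $\sigma>0$ and $r=1$ otherwise. Give each measurement at $(n,n')/N$ the coefficient $c_p=w_n/(rH^{d-1})$.

These are the weights of a working model. Indeed, choose a function $\chi$ with $\chi(x_p)=h_p$ for $p\ge1$ and $\chi(x_0)=|h|^2+\sigma^2$, and set
$$\hat k(x,x')=\chi(x)\chi(x').\tag{9}$$
If $\sigma=0$, add the nugget $1_{x=x'}$ to $\hat k$, which acts on the weights like $\sigma^2=1$.

**Lemma 9.** For $H=N$ we have $U_{\rm st}/W\gtrsim N^{2\nu-2\alpha+d}/\lambda$. For $H=\lceil\sqrt N\rceil$ and $D\le d+2$ we have $U_D/W\gtrsim N^{2\nu-2\alpha+\theta}/\lambda$.

*Proof.* Write $\xi=(\xi_1,\xi')$ and $Y(\xi')=H^{1-d}\sum_{n'}e^{-in'\cdot\xi'}$, with $Y=1$ if $d=1$. Then
$$F(N\xi)=P(\xi_1)Y(\xi')+1-Y(\xi').$$
The periodic function $PY$ has mean square $|w|^2H^{1-d}$. Splitting the integral in (1) at $|\omega|=N$ and using (7) and $S\le N^d$, we obtain
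$$W\lesssim1+N^d\int_{-1}^1|P|^2+\Big(N^{-2\nu}+\frac{\sigma^2}r\Big)|w|^2H^{1-d}\lesssim\frac{\lambda s^2}{N^{2\nu}S}.\tag{10}$$

Now consider
$$\Gamma=\{\omega:\ |\omega_1-\pi N|\le1,\ |\omega'|\le N/(dH)\}.$$
For $\xi=\omega/N$ with $\omega\in\Gamma$, every nonzero term of $P$ and of $Y$ has argument in $[-1,1]$. Hence $|F|\ge s\cos^21-2\gtrsim s$ on $\Gamma$. So $Q(\bar k\psi)$ is at least of order $s^2$ times the spectral mass of $\bar k\psi$ in $\Gamma$. Let $\zeta$ be distributed according to the spectral measure of $\bar k$.

For $H=N$, take $\psi(x)=\cos(\pi N\mathbf e\cdot x)$. The spectral measure of $\bar k\psi$ is the law of $\zeta\pm\pi N\mathbf e$, which gives $\Gamma$ mass $\gtrsim1$. Lemma 6 yields $U_{\rm st}\gtrsim N^{-2\alpha}s^2$. Divide by (10) with $S=N^d$.

For $H=\lceil\sqrt N\rceil$, the sites fill the tube of Knapp's example and $S\asymp N^b$. Take $\psi(x)=\Omega_D(\pi N|x|)$. The spectral measure of $\bar k\psi$ is the law of $\zeta+\pi N(u_1,\dots,u_d)$, where $u$ is uniform on $S^{D-1}$ and independent of $\zeta$. This vector lies in $\Gamma$ whenever
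$$|\zeta|\le\frac1{10d},\qquad|u-\mathbf e|\le\frac1{10d\sqrt N},$$
because $1-u_1=|u-\mathbf e|^2/2$. That event has probability $\gtrsim N^{-(D-1)/2}$. Lemma 6 yields $U_D\gtrsim N^{-2\alpha-(D-1)/2}s^2$. Divide by (10) and use $b-(D-1)/2=\theta$. ∎

**Theorem 1.** Under Assumption 1, for all large $m$, the gaps are given by Table I up to constant factors.

*Proof.* The upper bounds follow from Lemmas 3 and 5, and from (3) together with $B\le\|c\|_1^2+W$.

The gaps are nondecreasing in $m$, so it suffices to prove the lower bounds along sample sizes with bounded consecutive ratios. Use Lemma 9 with $\lambda=1$. Its two designs have $m\asymp N^{2\nu+d}$ and $m\asymp N^{2\nu+b}$ if $\sigma>0$. They have $m=N^d$ and $m\asymp N^b$ if $\sigma=0$. This gives the second row and, for $D\le d+2$, the terms containing $\theta$. For $D>d+2$ these terms are at most $m^{1-\alpha/\nu}$.

For $\sigma>0$, Lemma 7 with $\epsilon=r^{-1/(2\nu)}$ gives the term $m^{1-\alpha/\nu}$. For $\sigma=0$ and $\nu>1$, it gives an infinite gap as $\epsilon\to0$. A gap of at least one is trivial.

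For $B$, take $x_0=0$ and $r$ measurements at each of $\epsilon\mathbf e$, $(1-\epsilon)\mathbf e$ and $\mathbf e$, with $r=1$ if $\sigma=0$. Using (9), give these sites the total coefficients $-1$, $-1$ and $1$. Then $W\to3\sigma^2/r$ as $\epsilon\to0$. On the other hand,
$$B=M(\bar k)+\sum_{c_pc_q<0}|c_pc_q|\,(\bar k-\underline k)(x_p,x_q)\ge(\bar k-\underline k)\big(0,(1-\epsilon)\mathbf e\big)\gtrsim1.\qquad∎$$

The working model (9) is artificial, but a standard one does almost as badly.

**Corollary 1.** Restrict the working models to squared exponential functions with free signal variance and one length scale per coordinate, plus a nugget if $\sigma=0$. Then the lower bounds for $U_{\rm psd}$, $U_{\rm st}$ and $U_D$ still hold up to a factor $\log m$.

*Proof.* In Lemma 9 use (8), and choose the first length scale as $\sqrt L/N$. Let the other length scales tend to infinity. In the limit, the model treats all $rH^{d-1}$ measurements with the same $n$ as repetitions. Then let the signal variance tend to infinity. The weights converge to $-w_n/(rH^{d-1})$. Since $M(k)/W$ is continuous in $h$, finite hyperparameters suffice.

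The difference weights in the proof of Lemma 7 are obtained in the same way, from (8) with $N=J$ and $q\to1$. ∎

**Remark 2.** Suppose the candidates are isotropic squared exponential or rational quadratic functions, and $\sigma>0$. Then (2) holds with $\alpha=1$, and all spectral moments are finite. Comparing spectral densities as in [8], [9] gives $W\le(\bar\ell/\underline\ell)^dM(\underline k)$. The proof of Lemma 7 thus works for every $J$, with $\epsilon^{2J}$ in place of $\epsilon^{2\nu}$, and gives a gap of order at least $m^{1-1/J}$. For these families, none of the three refinements improves the exponent one of the closed form.

### C. Matérn working models and uncertain signal variance

The factor $m$ for stationary functions can occur even when the working model is a candidate and is uniformly close to the truth.

**Theorem 2.** Let $\sigma=0$, $\nu<1$, $d\ge3$ and $\hat k=\bar k$. For every large $m=2N^2$ there are inputs and a stationary covariance function $k$ inside the envelope such that the posterior variance of the working model is at most one, while
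$$M(k)\gtrsim m,\qquad\sup|k-\hat k|\lesssim m^{-\nu/(1-\nu)}.$$

*Proof.* We use three coordinates and set the others to zero. Let $z_i$ run through $\{1,\dots,N\}^2/N$. Measure at $(z_i,0)$ and $(z_i,\epsilon)$, and predict at $x_0=(0,0,1)$. Here $1/\epsilon=\lceil(N^2/\beta)^{1/(2-2\nu)}\rceil$ with a small constant $\beta>0$.

Put $\Delta_i=f(z_i,\epsilon)-f(z_i,0)$ and $S_i=f(z_i,\epsilon)+f(z_i,0)$. Under $\bar k$, all differences are uncorrelated with all sums. So the predictor is $\sum u_i\Delta_i+\sum v_iS_i$ with $u=C^{-1}\gamma$, where $C_{ij}=\operatorname{Cov}(\Delta_i,\Delta_j)$ and $\gamma_i=\operatorname{Cov}(\Delta_i,f(x_0))$.

We have $\gamma_i\asymp\epsilon$ and $C_{ii}\asymp\epsilon^{2\nu}$. The Matérn function satisfies $|\kappa'(r)|\lesssim r^{2\nu-1}$, so $|C_{ij}|\lesssim\epsilon^2|z_i-z_j|^{2\nu-2}$ for $i\ne j$. Since $2-2\nu<2$,
$$\sum_{j\ne i}|C_{ij}|\lesssim N^2\epsilon^2\le\beta\epsilon^{2\nu}.$$
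For small $\beta$, the Neumann series gives $u_i\asymp\epsilon^{1-2\nu}$ for all $i$. Hence $\sum_iu_i\asymp1/\epsilon$.

Apply Lemma 6 with $\psi=\cos(\pi t/\epsilon)$, where $t$ is the third coordinate. Multiplication by $\psi$ reverses the signs on the upper layer. Thus $Q(\bar k\psi)$ is the variance under $\bar k$ of
$$\pm f(x_0)+\sum u_iS_i+\sum v_i\Delta_i.$$
The two sums are uncorrelated, $u_i>0$, and $\bar k\gtrsim1$ on the cube. So $Q(\bar k\psi)^{1/2}+1\gtrsim1/\epsilon$, and $M(k)\gtrsim\epsilon^{2\nu-2}\asymp m$. Finally, $|k-\bar k|\le2\eta\lesssim\epsilon^{2\nu}$. ∎

If only the signal variance is uncertain, the closed form is exactly the best pointwise bound, even for stationary functions.

**Proposition 1.** Let $\bar k\ge0$ be any stationary covariance function, and use the envelope $[\rho\bar k,\bar k]$ with $0\le\rho<1$. Then $U_{\rm st}=B$ for almost all inputs and all working models. The case $\rho=0$ is the bound of [2, Theorem 1] with upper envelope $\bar k$.

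*Proof.* For every real $t$, the stationary covariance function
$$k(x,x')=\bar k(x,x')\Big(\rho+(1-\rho)\frac{1+\cos(t\,\mathbf e\cdot(x-x'))}2\Big)$$
lies inside the envelope. For almost all inputs, the numbers $\mathbf e\cdot(x_p-x_0)$, $p\ge1$, are rationally independent. By Kronecker's theorem, there is a sequence of $t$ along which $e^{it\mathbf e\cdot(x_p-x_0)}\to\operatorname{sgn}c_p$ whenever $c_p\ne0$. Along this sequence $M(k)\to B$. ∎

## IV. Example

The simulation in [2] uses a one-dimensional system with a Matérn function of smoothness $3/2$. Table II evaluates Theorem 1 for this family and for three planar cases.

**Table II. Exponent of $m$ in the gap.**

| Setting | $B$ | $U_{\rm psd}$, $U_{\rm st}$ | $U_2$ | $U_3$ | $U_D$, $D\ge4$ |
|---|---|---|---|---|---|
| $d=1$, $\nu=3/2$, $\sigma>0$ | 1 | 1/2 | 3/8 | 1/3 | 1/3 |
| $d=2$, $\nu=3/2$, $\sigma>0$ | 1 | 3/5 | 4/9 | 1/3 | 1/3 |
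| $d=2$, $\nu=1/2$, $\sigma>0$ | 1 | 2/3 | 2/5 | 1/5 | 0 |
| $d=2$, $\nu=1/2$, $\sigma=0$ | infinite gap | 1 | 2/3 | 1/3 | 0 |

In the first row, the semidefinite program reduces the gap from $m$ to $\sqrt m$. A factor $m^{1/3}$ remains in every class, however narrow the fixed length scale interval is.

## Conclusion

Pointwise covariance bounds can be improved by a power of the sample size, and Table I gives the exact limits. Among the classes considered, the gap is bounded only if $\nu<1$ and the true covariance function is known to be isotropic and valid in at least $d+2$ dimensions. We have not treated $\nu=1$ or the dependence of the constants on the dimension. The complete table for working models restricted to the candidate set remains open.
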